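# A SHORT DERIVATION OF THE LEAST-SQUARES SOLUTIONS OF $X^TAX=B$ OVER POSITIVE SEMIDEFINITE MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $P_n$ be the set of real $n\times n$ matrices, symmetric or not, whose quadratic form is nonnegative. Xie and Zhang studied two problems.

Problem I. For real matrices $X$ and $B$, describe all $A\in P_n$ that minimize $\|X^TAX-B\|_F$.

Problem II. Among these minimizers, find the one nearest to a prescribed matrix $\tilde A$.

We give a short, self-contained proof of their general solution of Problem I, for arbitrary $X$ and $B$. In one suitable basis, the objective and the constraint both split into quadratics in a single real variable, so no theorem on projection onto cones or on semidefinite block matrices is needed. Unique solvability of Problem II follows, with a formula in a special case that includes $B=-B^T$. Two misprinted formulas are corrected.

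*Key words:* positive semidefinite matrix, least-squares problem, congruence, completion of squares

## 1. Introduction

Dai and Lancaster [2] met the equation $X^TAX=B$ in an inverse problem of vibration theory and found its symmetric semidefinite least-squares solutions. Xie and Zhang [1] removed the symmetry requirement. Their main result, Theorem 3.1 of [1], lists all the solutions.

The proof in [1] has two parts. A decomposition theorem for convex cones in Hilbert space, applied in a weighted inner product, determines the leading block of $A$. The generalized Schur complement criterion, which goes back to Albert [3], then determines the other blocks. The shortest earlier route known to us replaces the first part by Higham's nearest-matrix theorem [4] and keeps the second. Albert's criterion is also the tool used by Gillis and Sicilia [5] for the one-sided problem $\|AX-B\|_F=\min$.

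Here we use neither theorem. The observation is that one basis, in general not orthogonal, serves for both parts: it turns the objective into a sum over entries, and it makes the quadratic form of the optimal leading block diagonal. All that remains is to minimize $(a-\lambda)^2$ over $a\ge0$ and to complete the square in $\mu t^2+bt$.

The individual devices are classical. Bounding the distance through the diagonal entries in an eigenbasis is the argument of [4], and completing squares is Lagrange's method. In [5, Lemma 3.2] the symmetric part of the leading block is diagonalized orthogonally, after Albert's criterion has been applied. Our contribution is only the common basis and the shorter proof it gives. That proof uses the singular value decomposition, the spectral theorem, and the defining identities of the Moore–Penrose inverse.

We write $R^{n\times m}$ for the real $n\times m$ matrices, $R(A)$ for the column space of $A$, and $A^+$ for its Moore–Penrose inverse. The inner product is $(A,B)=\operatorname{tr}B^TA$, and $\|\cdot\|$ is the Frobenius norm. For symmetric $H$, the matrix $[H]_+$ is obtained by replacing the negative eigenvalues by zero in a spectral decomposition of $H$. Blocks with no rows or no columns are to be omitted.

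**Definition 1.** $P_n=\{A\in R^{n\times n}: x^TAx\ge0 \text{ for all } x\in R^n\}$.

**Problem I.** For $X\in R^{n\times m}$ of rank $r$ and $B\in R^{m\times m}$, determine the set $S_E$ of minimizers of $f(A)=\|X^TAX-B\|$ on $P_n$.

**Problem II.** For $\tilde A\in R^{n\times n}$, determine the matrix $\hat A\in S_E$ that minimizes $\|\tilde A-\hat A\|$.

Section 2 introduces the basis, and Section 3 proves the main theorem. Section 4 treats Problem II. Section 5 gives the computational steps and an example.

## 2. A Basis Adapted to Problem I

Take a singular value decomposition
$$X=U_1\Sigma V_1^T,$$
where $U=(U_1,U_2)$ is orthogonal, $V_1^TV_1=I_r$, and $\Sigma$ is diagonal of order $r$ with positive diagonal entries. These entries need not be distinct. Put $C=V_1^TBV_1$ and
$$A_{11}^0=\Sigma^{-1}\left(\Big[\frac{C+C^T}{2}\Big]_++\frac{C-C^T}{2}\right)\Sigma^{-1},\qquad G=\Sigma^{-1}[C+C^T]_+\Sigma^{-1}. \tag{2.1}$$
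For $A\in R^{n\times n}$ write
$$\bar A=U^TAU=\begin{pmatrix}\bar A_{11}&\bar A_{12}\\ \bar A_{21}&\bar A_{22}\end{pmatrix},\qquad \bar A_{11}\in R^{r\times r}.$$
Then $A\in P_n$ exactly when $\bar A\in P_n$.

Choose an orthogonal $Q$ such that $K=Q^TCQ=(k_{ij})$ has diagonal symmetric part $\operatorname{diag}(\lambda_1,\dots,\lambda_r)$. Thus $k_{ii}=\lambda_i$. Put $\mu_i=\max(\lambda_i,0)$ and $D=\operatorname{diag}(\mu_1,\dots,\mu_r)$. Our basis of $R^r$ consists of the columns of
$$S=\Sigma Q=(s_1,\dots,s_r).$$
Substitution in (2.1) gives
$$S^TA_{11}^0S=D+\frac{K-K^T}{2},\qquad S^TGS=2D. \tag{2.2}$$
So $S^TA_{11}^0S$ is $K$ with each diagonal entry $\lambda_i$ replaced by $\mu_i$.

**Lemma 2.1.** *For every $A\in R^{n\times n}$,*
$$f(A)^2=\|B\|^2-\|K\|^2+\sum_{i,j=1}^r\big(s_i^T\bar A_{11}s_j-k_{ij}\big)^2. \tag{2.3}$$

*Proof.* Let $N=S^T\bar A_{11}S$. Then $X^TAX=(V_1Q)N(V_1Q)^T$, and $V_1Q$ has orthonormal columns. Hence $f(A)^2=\|N\|^2-2(N,K)+\|B\|^2$, which is (2.3). ∎

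## 3. The General Solution of Problem I

**Theorem 3.1** (Xie and Zhang [1]). *For any $X$ and $B$, the solutions of Problem I are exactly the matrices*
$$A=U\begin{pmatrix}A_{11}^0&-Z^T+GG^+Y\\[2pt] Z&\frac12Y^TG^+Y+P\end{pmatrix}U^T, \tag{3.1}$$
*where $Y\in R^{r\times(n-r)}$, $Z\in R^{(n-r)\times r}$ and $P\in P_{n-r}$ are arbitrary.*

*Proof.* If $A\in P_n$, then $s_i^T\bar A_{11}s_i\ge0$. The unique nonnegative number nearest to $\lambda_i$ is $\mu_i$. So in (2.3) the $i$th diagonal term is at least $(\mu_i-\lambda_i)^2$, and the other terms of the sum are at least $0$. By (2.2), all these bounds are attained exactly when $\bar A_{11}=A_{11}^0$. Also by (2.2), $\operatorname{diag}(A_{11}^0,0)\in P_n$, so they can be attained. Therefore
$$S_E=\{A\in P_n:\ \bar A_{11}=A_{11}^0\}. \tag{3.2}$$

Now let $A$ be any matrix with $\bar A_{11}=A_{11}^0$. Put $Z=\bar A_{21}$ and $L=\bar A_{12}+Z^T$. Every $x\in R^n$ can be written as $x=\binom{St}{v}$ with $t\in R^r$ and $v\in R^{n-r}$, and (2.2) gives
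$$x^T\bar Ax=\sum_{i=1}^r\big(\mu_it_i^2+t_i\,s_i^TLv\big)+v^T\bar A_{22}v. \tag{3.3}$$
If $\mu_i=0$, this is an affine function of $t_i$, and a nonnegative affine function has slope zero. So $A\in P_n$ forces $s_i^TL=0$ whenever $\mu_i=0$. Equivalently, there are row vectors $w_i$ with
$$s_i^TL=2\mu_iw_i,\qquad i=1,\dots,r. \tag{3.4}$$
Whenever (3.4) holds, let $W$ have rows $w_i$. Then (3.3) becomes
$$x^T\bar Ax=\sum_{i=1}^r\mu_i(t_i+w_iv)^2+v^TPv,\qquad P=\bar A_{22}-W^TDW.$$
The squares are nonnegative, and they all vanish at $t=-Wv$. Hence $A\in P_n$ if and only if (3.4) holds for some $W$ and $P\in P_{n-r}$.

It remains to match the notation of (3.1). Since $2D=S^TGS$, condition (3.4) reads $L=GSW$. As $R(GS)=R(G)=R(GG^+)$, such a $W$ exists exactly when $L=GG^+Y$ for some $Y$. In that case
$$2W^TDW=(SW)^TG(SW)=L^TG^+L=Y^TG^+Y.$$
Thus $\bar A_{12}=-Z^T+GG^+Y$ and $\bar A_{22}=\frac12Y^TG^+Y+P$. ∎

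**Remark 1.** Formula (3.6) of [1] prints $[\Sigma^{-1}(C+C^T)\Sigma^{-1}]_+^+$ in place of $G^+$ in the upper right block. This is a misprint: equation (3.16) and Lemma 4.1 of [1] agree with (3.1). The example in Section 5 shows that the difference matters.

**Remark 2.** The two results we have avoided are special cases of Theorem 3.1. Taking $X=I_n$ gives the matrix of $P_n$ nearest to $B$. Taking $X=\binom{I_r}{0}$ with $B$ symmetric semidefinite, and restricting to symmetric $A$, gives Albert's criterion.

**Theorem 3.2** ([1]). *The equation $X^TAX=B$ has a solution in $P_n$ if and only if*
$$B\in P_m,\qquad BX^+X=B=X^+XB. \tag{3.5}$$
*Its solutions in $P_n$ are then given by (3.1) with $A_{11}^0=\Sigma^{-1}C\Sigma^{-1}$ and $G=\Sigma^{-1}(C+C^T)\Sigma^{-1}$.*

*Proof.* If $B=X^TAX$ with $A\in P_n$, then (3.5) follows from $XX^+X=X$ and the symmetry of $X^+X$. Conversely, under (3.5) the matrix $(X^+)^TBX^+$ lies in $P_n$ and solves the equation, so the solutions in $P_n$ form the set $S_E$. Moreover $C\in P_r$, so $[C+C^T]_+=C+C^T$ in (2.1). ∎

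## 4. The Solution of Problem II

Partition $U^T\tilde AU=(\tilde A_{ij})_{i,j=1,2}$ with $\tilde A_{11}\in R^{r\times r}$.

**Theorem 4.1.** *Problem II has exactly one solution. If all $\lambda_i\le0$, in particular if $B=-B^T$, this solution is*
$$\hat A=U\begin{pmatrix}\frac12\Sigma^{-1}(C-C^T)\Sigma^{-1}&-\hat Z^T\\[2pt] \hat Z&\hat P\end{pmatrix}U^T, \tag{4.1}$$
*where*
$$\hat Z=\frac{\tilde A_{21}-\tilde A_{12}^T}{2},\qquad \hat P=\Big[\frac{\tilde A_{22}+\tilde A_{22}^T}{2}\Big]_++\frac{\tilde A_{22}-\tilde A_{22}^T}{2}.$$

*Proof.* By (3.2), $S_E$ is nonempty, closed and convex. A nearest point exists by compactness. It is unique, because the midpoint of two distinct nearest points would be strictly nearer.

If all $\lambda_i\le0$, then $G=0$ and $A_{11}^0=\frac12\Sigma^{-1}(C-C^T)\Sigma^{-1}$. For $A$ as in (3.1),
$$\|\tilde A-A\|^2=\|\tilde A_{11}-A_{11}^0\|^2+\tfrac12\|\tilde A_{21}+\tilde A_{12}^T\|^2+2\|Z-\hat Z\|^2+\|P-\tilde A_{22}\|^2.$$
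The first two terms are fixed, and the third is least at $Z=\hat Z$. The last is least at $P=\hat P$, by Theorem 3.1 applied to the data $I_{n-r}$ and $\tilde A_{22}$. ∎

**Remark 3.** Theorem 4.1 of [1] gives the explicit solution for $B=-B^T$, but omits the factor $\frac12$ in $\hat Z$. The factor is needed. For $X=\binom10$ and $B=0$, the matrix $\tilde A=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$ lies in $S_E$, so $\hat A=\tilde A$. The printed formula gives $2\tilde A$.

## 5. Computation and an Example

The solutions are obtained as follows.

(1) Compute $U$, $\Sigma$, $V_1$, and form $C=V_1^TBV_1$.

(2) Diagonalize $(C+C^T)/2$, and form $A_{11}^0$ and $G$ by (2.1).

(3) Read off $S_E$ from (3.1). By (2.3), the minimum of $f^2$ is $\|B\|^2-\|C\|^2+\sum_{\lambda_i<0}\lambda_i^2$.

(4) If no $\lambda_i$ is positive, obtain $\hat A$ from (4.1).

**Example.** Let
$$X=\begin{pmatrix}2&0\\0&1\\0&0\end{pmatrix},\qquad B=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$
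Take $U=I_3$, $V_1=I_2$ and $\Sigma=\operatorname{diag}(2,1)$. Then $\lambda_1=1$, $\lambda_2=-1$, and the minimum of $f$ is $1$. With $a=(1,2)^T$ we have $G=2A_{11}^0=\frac14aa^T$. Putting $\eta=a^TY/5$ in (3.1) gives all the solutions:
$$A=\begin{pmatrix}1/8&1/4&\eta-z_1\\1/4&1/2&2\eta-z_2\\z_1&z_2&2\eta^2+p\end{pmatrix},\qquad \eta,z_1,z_2\in R,\quad p\ge0.$$
Their quadratic form is $\frac18(x_1+2x_2+4\eta x_3)^2+px_3^2$.

For $Y=(2,-1)^T$, $Z=0$ and $P=0$, the misprinted formula of Remark 1 would instead give the last column $(3/8,3/4,0)^T$ and a zero last row. That matrix is not in $P_3$, since its quadratic form equals $-1/4$ at $(1,0,-1)^T$.
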